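\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{The Likelihood Gap of Invertible Graph Neural Networks\\ on Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible graph neural networks generate graph data by a normalizing flow made of local layers, and they are trained by likelihood. For well-conditioned Gaussian fields, layers of size independent of the graph are known to express the flow. We show that this fails for general Markov random fields, and we determine by how much. For a nearest-neighbor hard-core field of density $\beta\log\Delta/\Delta$ on a random $\Delta$-regular graph, $0<\beta<2$, the least Kullback--Leibler divergence per node among size-independent networks is $(\frac12(\beta-1)_+^2+o_\Delta(1))\log^2\Delta/\Delta$. The lower bound does not depend on depth, width, receptive field or conditioning. It allows node-specific weights and non-invertible generators, and an explicit weight-sharing invertible network attains it. For a parity field, the gap is nearly one bit per node, and no such network improves appreciably on the identity flow. The proof turns an entropy barrier of the field into a loss of likelihood, uniformly in the radius of the network. It also gives, to leading order, the best success exponent of local algorithms for large independent sets, and a Markov chain whose Rokhlin entropy exceeds its positive sofic entropy.
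\end{abstract}

\section{Introduction}

Generating signals on a large graph is a basic task in the analysis of power, traffic and sensor networks. The invertible graph neural network (iGNN) of Xu, Cheng and Xie \cite{XCX} maps the nodal features to independent Gaussian codes by a residual network of graph convolutions, and generates data by inverting this map. The model scales only if the network can stay small as the number $N$ of nodes grows. Section 5 of \cite{XCX} justifies this for Gaussian fields: the radius of the required filters depends on the accuracy and the condition number, and not on $N$.

The natural question is whether Gaussianity matters. The generative loss of a model $Q$ on data $P$ exceeds its ideal value by $\KL(P\|Q)$. We therefore ask:
\begin{quote}
Given a Markov random field on graphs of bounded degree and $\varepsilon>0$, is there a network of size independent of $N$ with $\KL(P\|Q)\le\varepsilon N$?
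\end{quote}
There are reasons to expect so. The log-density of such a field is a sum of local terms. On a grid, cutting the graph into large blocks reduces the task to bounded dimension at a small cost per node, at any temperature. The known impossibility theorems for local and stable algorithms \cite{GS,RV,AMS} do not settle the question either. The divergence bounds that they yield through concentration of measure tend to zero as the radius or the Lipschitz constant grows.

We prove that the answer is no on almost all regular graphs of large degree, and for the hard-core field we find the optimal loss to leading order. The idea is to let each node learn the random seeds around it a little at a time. Passing information along edges never increases a quantity called the Bethe entropy, however many steps are taken. At some moment the nodes know an intermediate amount about their own outputs. For a field with an entropy barrier, adding the outputs at that moment lowers the Bethe entropy by a fixed amount. On a random graph, this makes the seeds that produce typical data exponentially rare, at a rate that does not involve the network.

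The paper makes the following contributions.

$\bullet$ We prove a general lower bound: the divergence per node is at least the height of any entropy barrier of the data (Theorem \ref{thm:barrier}).

$\bullet$ For the hard-core field we find such a barrier and construct an invertible residual network that matches it (Theorem \ref{thm:hc}).

$\bullet$ For a parity field we show that white noise is a nearly optimal model (Theorem \ref{thm:parity}).

$\bullet$ We sharpen the theorem of Rahman and Vir\'ag on local algorithms to a large-deviation exponent (Corollary \ref{cor:local}), and we separate Rokhlin entropy from sofic entropy (Corollary \ref{cor:rokhlin}).

\smallskip\noindent
{\it Notation.} Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $h(p)$ for the binary entropy and $\kl(x,y)$ for the divergence between Bernoulli laws. We use $h(p)\le p\log(e/p)$, $\kl(0,y)\ge y$, and $\kl(x,y)\ge(y-x)^2/(2y)$ for $x\le y$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\gamma$ is the standard Gaussian law in any dimension. We set
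\[
\ell:=\log\Delta,\qquad \Lambda:=\ell^2/\Delta .
\]
The symbol $o(1)$ refers to $N\to\infty$. The symbol $o_\Delta(1)$ denotes a number that tends to zero as $\Delta\to\infty$ and depends only on $\Delta$ and the parameter of the field. In particular it never depends on the network.

\section{Background}\label{sec:background}

\subsection{Related works}

\noindent
{\it Expressiveness of local generative models.} Flows built from message passing appear in \cite{GNF}. The iGNN combines invertible residual networks \cite{iResNet} with spectral filters or with the node-specific filters of L3Net \cite{L3}. Beyond the Gaussian results of \cite{XCX}, Gottwald et al.\ \cite{Gottwald} prove approximate locality of the diffusion score for strongly log-concave fields. Depth and conditioning lower bounds for flows without graph structure are given in \cite{KMR}. Obstructions for diffusion and autoregressive samplers are studied in \cite{Ghio,Hu,PTS}. These works concern particular ways of passing from noise to data, whereas our lower bound leaves that choice free.

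\smallskip\noindent
{\it Limits of local and stable algorithms.} The largest independent sets of a random $\Delta$-regular graph have density about $2\ell/\Delta$. Gamarnik and Sudan \cite{GS} showed by an overlap argument that local algorithms cannot reach this density, and Rahman and Vir\'ag \cite{RV} showed that they stop at about $\ell/\Delta$. This is the closest earlier result, and the idea of stopping an interpolation at a forbidden intermediate state comes from these two papers. Related arguments exclude low-degree algorithms \cite{HS} and, for spin glasses, stable samplers in Wasserstein distance \cite{AMS}. They compare runs of an algorithm on correlated inputs. A likelihood bound must instead control inputs of probability $e^{-\varepsilon N}$, with $\varepsilon$ fixed before the algorithm is chosen, and on these inputs the stability estimates give no information.

\smallskip\noindent
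{\it Entropy on random regular graphs.} The functional $\B$ below is a finite-graph form of the one that defines Bowen's $f$-invariant. Its monotonicity under splitting and its counting interpretation are due to Bowen \cite{Bowen1,Bowen2}; see also \cite{BS}. We reprove both in Lemmas \ref{lem:count} and \ref{lem:refine}. Our matching flow is a smoothed autoregressive model in random order, whose loss is modeled on the percolative entropy of \cite{AP}.

\subsection{Random regular graphs and the hard-core model}

Let $G$ be a uniformly random simple $\Delta$-regular graph on a set $V$ of $N$ nodes. We use Friedman's theorem \cite{Friedman} in the following form: with probability tending to one, all adjacency eigenvalues but the largest have absolute value at most $3\sqrt\Delta$.

The hard-core model with fugacity $\lambda$ gives an independent set $S\subset V$ probability proportional to $\lambda^{|S|}$. We identify $S$ with its indicator $s\in\{0,1\}^V$. For $0<\alpha<1/2$, let $\mathfrak m_\alpha$ be the following Markov chain on the $\Delta$-regular tree. A node is occupied with probability $\alpha$. The neighbors of an occupied node are empty, and those of an empty node are occupied independently with probability $\alpha/(1-\alpha)$. The corresponding fugacity is
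\[
\lambda(\alpha)=\alpha(1-\alpha)^{\Delta-1}(1-2\alpha)^{-\Delta}.
\]

\begin{theorem}[Bhatnagar, Sly and Tetali \cite{BST}]\label{thm:bst}
There are numbers $\delta_\Delta\to0$ such that the following holds for large $\Delta$ and $\alpha<(2-\delta_\Delta)\ell/\Delta$. For each $r$, consider the marginal of the hard-core model with fugacity $\lambda(\alpha)$ on the ball of radius $r$ around a uniform node of $G$. Its total variation distance from the corresponding marginal of $\mathfrak m_\alpha$ tends to zero in probability.
\end{theorem}

We write $\Ent$ for the Shannon entropy of a whole random configuration.

\begin{lemma}[Entropy of the hard-core model]\label{lem:hcent}
Let $0<\beta<2$, $\alpha=\beta\ell/\Delta$, and let $\Delta$ be large. Let $s\sim P_0$, the hard-core model with fugacity $\lambda(\alpha)$. Then $|S|/N\to\alpha$ in probability, and both $-N^{-1}\log P_0(s)$ and $\Ent(s)/N$ converge in probability to a constant
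\[
h_*=\big(\beta-\tfrac12\beta^2+o_\Delta(1)\big)\Lambda .
\]
\end{lemma}

\section{Setup and main results}\label{sec:setup}

Nodal features are two-dimensional, $x_v=(x_v^1,x_v^2)$. Proofs for this and the other sections are collected in Appendix \ref{app}.

\subsection{Size-independent generative models}

A map between graph signals is {\it $r$-local} if its output at $v$ depends only on the inputs within distance $r$ of $v$. Lipschitz constants refer to the Euclidean norm of the whole signal.

\begin{definition}[Complexity]\label{def:model}
A model is the law $Q$ of $g(z)\in(\R^2)^V$, where the seeds $z_v$ are independent standard Gaussian vectors. It has complexity at most $C$, for an integer $C\ge2$, in either of two cases.

(a) Invertible residual network: $z_v\in\R^2$ and $g(z)=F^{-1}(\mu+\sigma z)$, where $\mu\in(\R^2)^V$ is arbitrary, $0<\sigma\le C$, and
\[
F=(\mathrm{Id}+f_L)\circ\cdots\circ(\mathrm{Id}+f_1),\qquad L\le C,
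\]
with each $f_l$ $C$-local and $(1-1/C)$-Lipschitz.

(b) Feed-forward generator: $z_v\in\R^C$, and $g$ is $C$-local and $C$-Lipschitz.
\end{definition}

Case (a) is the iGNN with contractive blocks, where $\mu$ lists the mixture means for a given label vector. Case (b) includes graph generators of GAN type, and diffusion samplers with boundedly many local Lipschitz steps. Width is unrestricted. The maps may differ from node to node and may be chosen with full knowledge of $G$ and of the data. We study
\[
\mathcal E_C(P):=\frac1N\inf\{\KL(P\|Q):\ Q\text{ has complexity at most }C\}.
\]
A lower bound on $\mathcal E_C$ holds for every training method and every regularizer. Our lower bounds use Definition \ref{def:model} only through the next lemma.

\begin{lemma}[Reduction to finite seeds]\label{lem:finite}
For all $\Delta$, $C$ and $0<\delta<1$ there is $R$ such that every model of complexity at most $C$ has the following property. There is a partition of the seed space into $q\le R$ cells of equal probability, and an $R$-local map $\hat g$ of the cell indices $\xi\in[q]^V$, such that
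\[
\Pr\big[\#\{v:|g_v(z)-\hat g_v(\xi)|>\delta\}>\delta N\big]\le e^{-N/\delta}.
\]
\end{lemma}

\subsection{Two Markov random fields}

Let $s_v(x)=\one\{x_v^1>0\}$. A law $P_0$ on $\{0,1\}^V$ defines graph data $P$ with density
\begin{equation}\label{eq:field}
p(x)=2^NP_0(s(x))\prod_{v}\varphi(x_v^1)\varphi(x_v^2).
\end{equation}
Thus $P$ is white noise, except that the signs of the first coordinates follow $P_0$. When $P_0$ is the hard-core model we call $P$ the {\it hard-core field}. It is a Markov random field with pairwise nearest-neighbor interactions.

\begin{theorem}[Optimal loss for the hard-core field]\label{thm:hc}
Let $0<\beta<2$, let $\Delta$ be large, and let $P$ be the hard-core field with fugacity $\lambda(\beta\ell/\Delta)$.

(i) For every $C$, with probability tending to one,
\[
\mathcal E_C(P)\ \ge\ \big(\tfrac12(\beta-1)_+^2-o_\Delta(1)\big)\Lambda .
\]

(ii) There is an invertible residual network, with the same maps at all nodes and depending only on $\beta$ and $\Delta$, whose law $Q$ satisfies, with probability tending to one,
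\[
\KL(P\|Q)/N\ \le\ \big(\tfrac12(\beta-1)_+^2+o_\Delta(1)\big)\Lambda .
\]
\end{theorem}

Adding $h_*$ shows that the optimal loss on the signs freezes at $(\frac12+o_\Delta(1))\Lambda$ per node for $1\le\beta<2$. Over the same range, the leading term of their true entropy falls from $\Lambda/2$ to zero.

The gap can also be of order one. For $0<\theta<1$, the {\it parity field} is \eqref{eq:field} with
\[
P_0(s)\propto\prod_v(1+\theta\chi_v),\qquad \chi_v=\prod_{u\sim v}(2s_u-1).
\]
It has a positive density and interactions of range two. It is a variant of the glassy ferromagnet of \cite{Franz}. Let $J(\theta)=\log2-h(\frac{1+\theta}2)$, which tends to $\log 2$ as $\theta\to1$.

\begin{theorem}[White noise is nearly optimal for the parity field]\label{thm:parity}
For $0<\theta<1$ and $\varepsilon>0$ there is $\Delta_0$ such that, for $\Delta\ge\Delta_0$ and every $C$, with probability tending to one,
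\[
\mathcal E_C(P)\ \ge\ \max\{J(\theta),\ \KL(P\|\gamma)/N\}-\varepsilon .
\]
\end{theorem}

\section{Theory: Entropy barriers}\label{sec:barrier}

\subsection{Bethe entropy of a coloring}

Number the edges at each node by ports $i\in[\Delta]$, uniformly at random, and let $v^i$ be the neighbor of $v$ through port $i$. Once $G$ and its ports are fixed, let $(o,i)$ be uniform on $V\times[\Delta]$, and let $(o',i')$ be the node and port at the other end of that edge. These two pairs are exchangeable.

A {\it coloring} is a map $W$ from $V$ to a finite set. It {\it refines} $U$ if $U_v$ is a function of $W_v$. The entropy $\HH$ and the mutual information $\II$ always refer to the randomness of $(o,i)$, with the coloring held fixed. We abbreviate $\HH(W_o)$ to $\HH(W)$ and define the {\it Bethe entropy}
\[
\B(W):=\HH(W)-\frac\Delta2\,\II(W),\qquad \II(W):=\II\big((W_o,i);(W_{o'},i')\big).
\]
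It depends only on the {\it type} of $W$, which is the law of $(W_o,i,W_{o'},i')$.

\begin{lemma}[Counting]\label{lem:count}
For each $q$, with probability tending to one, every type of coloring $V\to[q]$ is realized by at most $\exp(N\B+\sqrt N)$ colorings. In that case every such coloring has $\B(W)\ge-N^{-1/2}$, and every random such coloring has $\Ent(W)\le N\,\EE\B(W)+o(N)$.
\end{lemma}

We use only countably many statements about $G$ that hold in probability. By passing to subsequences, we may therefore fix a deterministic sequence of graphs with ports, with $o(N)$ cycles of each fixed length, along which Lemma \ref{lem:count} and the statements of Section \ref{sec:background} hold. We do so from now on, and we take $N$ large.

\begin{lemma}[Refinement]\label{lem:refine}
(i) If $W$ refines $U$, then $\B(W)\le\B(U)+\HH(W|U)$.

(ii) Let $W=(U,y_1,\dots,y_\Delta)$, where $y_j(v)$ is a function of $(U_v,U_{v^j})$. Then
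\[
\B(W)\le\B(U)-\Big(\sum_{j}\HH(y_j|U)-\HH(y_1,\dots,y_\Delta|U)\Big)\le\B(U).
\]
\end{lemma}

The bracket in (ii) is the divergence of the law of $W_o$ from the law under which the $y_j$ are independent given $U_o$, with the same conditional marginals.

\subsection{From a barrier to a likelihood gap}

For a coloring $\xi$, let $\xi^{[r]}_v$ list the values of $\xi$ at the endpoints of all walks of length at most $r$ from $v$, indexed by their port sequences. We say that $U$ {\it predicts} $s\in\{0,1\}^V$ if some function of $U_v$ equals $s_v$ at all but at most $N/\Delta$ nodes.

To measure partial knowledge of $s$, let $p_v$ be the fraction of nodes with $s=1$ in the $U$-class of $v$. For a function $\psi:[0,1]\to[0,1]$, put $m_s(U):=\EE\,\psi(p_o)$.

\begin{definition}[Barrier]\label{def:barrier}
A barrier for $P_0$ consists of a function $\psi$, a level $a$, a set $\T\subset\{0,1\}^V$ with $P_0(\T)\to1$, and a function $c:\T\to[0,1]$, with the following properties.

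(B1) For each $q$, $P_0\{s:m_s(Z)\ge a\}\to0$ uniformly over colorings $Z$ with $q$ colors.

(B2) If $s\in\T$ and $U$ predicts $s$, then $m_s(U)\ge a$.

(B3) If $s\in\T$ and $a\le m_s(U)\le a+1/\Delta$, then some refinement $W$ of $U$, with at most $2^{\Delta+1}$ times as many colors, has $\B(W)\le\B(U)-c(s)$.

The height of the barrier is $\bar c=\EE_{P_0}[c(s)\one_\T]$.
\end{definition}

The next lemma is the central step. The radius $r$ affects the number of colors, but not the inequality.

\begin{lemma}[Crossing the barrier]\label{lem:cross}
Let $s\in\T$. Let $Z$ be a coloring with $m_s(Z)<a$ whose classes have at most $N/\Delta$ nodes. If $(Z,\xi^{[r]})$ predicts $s$, then some refinement $Z'$ of $(Z,\xi)$ satisfies
\[
\B(Z')\le\B(Z)+\HH(\xi)-c(s).
\]
The number of colors of $Z'$ is bounded in terms of $r$, $\Delta$, and the numbers of colors of $Z$ and $\xi$.
\end{lemma}

The coloring $Z$ will store the node-specific weights. Its entropy may far exceed $\bar c$, so we apply the lemma to many independent samples and pay for $Z$ only once.

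\begin{proposition}[Entropy deficit]\label{prop:deficit}
Suppose $P_0$ has a barrier of height $\bar c$, and fix $q$ and $r$. Let $Z$ be a fixed coloring with at most $q$ colors. Let $(s,\xi)$ be a random pair with $s\sim P_0$ and $\xi\in[q]^V$, such that $(Z,\xi^{[r]})$ predicts $s$ with probability at least $1-\delta$. Then, uniformly in $Z$ and in the pair,
\[
\Ent(\xi)/N\le\EE\,\HH(\xi)-\bar c+\delta+o(1).
\]
\end{proposition}

\begin{theorem}[Likelihood gap]\label{thm:barrier}
If $P_0$ has a barrier of height $\bar c$, then the field \eqref{eq:field} satisfies $\mathcal E_C(P)\ge\bar c-o(1)$ for every $C$.
\end{theorem}

\section{Theory: Barriers and flows of the two fields}\label{sec:fields}

\subsection{The hard-core barrier}

We need three consequences of Lemma \ref{lem:count}.

\begin{lemma}[Sparse sets]\label{lem:sparse}
Let $\Delta$ be large.

(i) Every independent set has at most $2N\ell/\Delta$ nodes.

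(ii) If $|S|\ge N\ell/\Delta$, then at most $2N\Lambda$ nodes have no neighbor in $S$.

(iii) If $\rho:V\to[0,1/\ell]$ has mean $t\ge\sqrt\ell/\Delta$, then $\EE[\rho_o\rho_{o'}]\ge(1-3\ell^{-1/4})t^2$.
\end{lemma}

The barrier lies where a part of the independent set of density $\ell/\Delta$ has been located. By (ii), the remaining part, of density about $(\beta-1)\ell/\Delta$, has almost no entropy left. By (iii), it still pays the full price for containing no edge.

\begin{proposition}[Hard-core barrier]\label{prop:hc}
Let $1<\beta<2$ and let $\Delta$ be large. Let $\T$ consist of the independent sets with at least $(\beta\ell-1)N/\Delta$ nodes. The hard-core model with fugacity $\lambda(\beta\ell/\Delta)$ has a barrier with this $\T$ and
\[
\psi(p)=p\,\one\{p\ge1/\ell\},\qquad a=\ell/\Delta,\qquad c\equiv\big(\tfrac12(\beta-1)^2-o_\Delta(1)\big)\Lambda .
\]
\end{proposition}

With Theorem \ref{thm:barrier}, this gives Theorem \ref{thm:hc}(i), which is trivial for $\beta\le1$.

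\subsection{An invertible flow that attains the bound}

The flow reads the second coordinate as an arrival time $t_v=\Phi(x_v^2)$. It treats a node as almost certainly empty if an earlier neighbor is occupied.

Let $\alpha=\beta\ell/\Delta$ and $\eta=\Delta^{-3}$. Let $\kappa:\R\to[0,1]$ be smooth, with $\kappa(y)+\kappa(-y)=1$ and $\kappa=1$ on $[\eta,\infty)$. Define
\[
n_v=\sum_{u\sim v}\kappa(x_u^1)\,\kappa(t_v-t_u-2\eta),\qquad
w(t)=\frac{\alpha}{2\alpha+e^{-\alpha\Delta t}},\qquad
w_v=\eta+(w(t_v)-\eta)\,\kappa(\tfrac12-n_v),
\]
so that $w_v\in[\eta,\frac12]$. The encoder is
\begin{equation}\label{eq:flow}
F(x)_v=\big(\Psi(x_v^1,w_v),\,x_v^2\big),\qquad
\Psi(y,w)=\Phi^{-1}\Big(\int_{-\infty}^y2\varphi(u)\big[w\kappa(u)+(1-w)\kappa(-u)\big]du\Big).
\end{equation}

\begin{proposition}[Matching flow]\label{prop:flow}
The map $F$ is a weight-sharing residual network as in Definition \ref{def:model}(a), of complexity depending only on $\beta$ and $\Delta$. The law $Q$ of $F^{-1}(z)$ satisfies the bound of Theorem \ref{thm:hc}(ii).
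\end{proposition}

\subsection{The parity barrier}

Here the barrier lies where the signs are almost known. The remaining uncertainty costs little to describe, but it still hides nearly every parity. Let $\hat\theta(s)=N^{-1}\sum_v\chi_v$.

\begin{proposition}[Parity barrier]\label{prop:parity}
Let $0<2\epsilon<\log\frac2{1+\theta}$, and let $\Delta$ be large in terms of $\epsilon$. The parity field has a barrier with $\T=\{0,1\}^V$ and
\[
\psi(p)=\log2-h(p),\qquad a=\log2-2\epsilon,\qquad c(s)=\big(J(\hat\theta(s))-3\epsilon\big)_+ .
\]
\end{proposition}

\subsection{Consequences for local algorithms and local codes}

A {\it local algorithm} applies one fixed measurable $\{0,1\}$-valued rule at every node to the i.i.d.\ seeds in a ball of fixed radius.

\begin{corollary}[Success exponent]\label{cor:local}
Let $1<\beta<2$ and let $\Delta$ be large. For every local algorithm, the probability of outputting an independent set with at least $(\beta\ell-1)N/\Delta$ nodes is, for large $N$, at most
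\[
\exp\big(-(\tfrac12(\beta-1)^2-o_\Delta(1))\Lambda N\big).
\]
Some local algorithm attains this exponent, up to the $o_\Delta(1)$ term.
\end{corollary}

For even $\Delta$, the chain $\mathfrak m_\alpha$ defines an ergodic, essentially free action of the free group of rank $\Delta/2$. Its {\it Rokhlin entropy} is the infimum of the entropies of countable generating partitions. Its {\it sofic entropy} along a sequence of Schreier graphs is the exponential growth rate of the number of configurations whose local statistics approximate $\mathfrak m_\alpha$. Whether the two agree whenever the second is not $-\infty$ is a question discussed in \cite{Seward,BowenSurvey}. We know of no earlier example in which they differ.

\begin{corollary}[Rokhlin and sofic entropy]\label{cor:rokhlin}
Let $1<\beta<2$, let $\Delta$ be large and even, and let $\alpha=\beta\ell/\Delta$. The Rokhlin entropy of $\mathfrak m_\alpha$ is at least $(\frac12-o_\Delta(1))\Lambda$. Along some sofic approximation, its sofic entropy is $(\beta-\frac12\beta^2+o_\Delta(1))\Lambda$, which is positive and strictly smaller.
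\end{corollary}

\section{Discussion}

A local log-density does not ensure that a network of bounded size can fit graph data. On a random regular graph, an entropy barrier costs likelihood however large the network is. For the hard-core field, this cost is all that is lost to leading order, and neither invertibility nor weight sharing adds to it.

Several questions remain. Both examples need large degree, and for $\beta\le1$ we show only that the gap is $o_\Delta(1)\Lambda$, not that it vanishes. The complexity is arbitrary but is fixed before $N\to\infty$, so networks of depth comparable to $\log N$ are not covered. The counting lemma uses the randomness of the graph, and we do not treat explicit expanders such as the chordal cycles in the experiments of \cite{XCX}. Finally, the agreement of the two bounds in Theorem \ref{thm:hc} suggests that the optimal loss of a general field may equal its entropy plus the height of a suitably defined barrier.

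\begin{thebibliography}{99}\small
\bibitem{AP} T. Austin and M. Podder. Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. {\it J. Stat. Phys.} 170, 2018.
\bibitem{BS} \'A. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. {\it Random Structures Algorithms} 53, 2018.
\bibitem{iResNet} J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. {\it ICML}, 2019.
\bibitem{BST} N. Bhatnagar, A. Sly and P. Tetali. Decay of correlations for the hardcore model on the $d$-regular random graph. {\it Electron. J. Probab.} 21, 2016.
\bibitem{Bowen1} L. Bowen. A measure-conjugacy invariant for free group actions. {\it Ann. of Math.} 171, 2010.
\bibitem{Bowen2} L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. {\it Groups Geom. Dyn.} 4, 2010.
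\bibitem{BowenSurvey} L. Bowen. Examples in the entropy theory of countable group actions. {\it Ergodic Theory Dynam. Systems} 40, 2020.
\bibitem{L3} X. Cheng, Z. Miao and Q. Qiu. Graph convolution with low-rank learnable local filters. {\it ICLR}, 2021.
\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. {\it FOCS}, 2022.
\bibitem{Franz} S. Franz, M. M\'ezard, F. Ricci-Tersenghi, M. Weigt and R. Zecchina. A ferromagnet with a glass transition. {\it Europhys. Lett.} 55, 2001.
\bibitem{Friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. {\it Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{GS} D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. {\it Ann. Probab.} 45, 2017.
\bibitem{Ghio} D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. {\it PNAS} 121, 2024.
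\bibitem{Gottwald} G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. T. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
\bibitem{Hu} F. Hu, G. Liu, Y. F. Zhang and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614, 2025.
\bibitem{HS} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.
\bibitem{KMR} F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. {\it ICML}, 2021.
\bibitem{GNF} J. Liu, A. Kumar, J. Ba, J. Kiros and K. Swersky. Graph normalizing flows. {\it NeurIPS}, 2019.
\bibitem{PTS} Point-to-set correlations and masked diffusions. arXiv:2612.06473, 2026.
\bibitem{RV} M. Rahman and B. Vir\'ag. Local algorithms for independent sets are half-optimal. {\it Ann. Probab.} 45, 2017.
\bibitem{Seward} B. Seward. Krieger's finite generator theorem for actions of countable groups I. {\it Invent. Math.} 215, 2019.
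\bibitem{XCX} C. Xu, X. Cheng and Y. Xie. Invertible neural networks for graph prediction. arXiv:2206.01163, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs in Sections \ref{sec:background} and \ref{sec:setup}}

Theorems \ref{thm:hc} and \ref{thm:parity} are proved in Appendix \ref{app:fields}.

\begin{proof}[Proof of Lemma \ref{lem:hcent}]
Let $\mathcal Z(\lambda)$ be the partition function. The derivative of $N^{-1}\log\mathcal Z$ in $\log\lambda$ is $\EE|S|/N$. It is increasing in $\lambda$ and at most $\lambda$. By Theorem \ref{thm:bst}, at $\lambda=\lambda(u)$ it converges to $u$, for every $u$ in an open interval containing $(0,\alpha]$. Integration gives, for $\alpha'$ near $\alpha$,
\[
\frac1N\log\mathcal Z(\lambda(\alpha'))\to\int_0^{\alpha'}u\,d\log\lambda(u)=\alpha'\log\lambda(\alpha')-\int_0^{\alpha'}\log\lambda(u)\,du .
\]
The limit is differentiable in $\log\lambda$, so Chernoff's bound gives $|S|/N\to\alpha$. Since $-\log P_0(s)=\log\mathcal Z-|S|\log\lambda$, both remaining limits equal $h_*=-\int_0^\alpha\log\lambda(u)\,du$. Finally $\log\lambda(u)=\log u+\Delta u+O(u+\Delta u^2)$, so
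\[
h_*=\alpha\log(e/\alpha)-\tfrac12\Delta\alpha^2+O(\alpha^2+\Delta\alpha^3)=(\beta-\tfrac12\beta^2+o_\Delta(1))\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
Consider first case (b). Cut each seed coordinate into $n$ intervals of equal Gaussian mass. Let $\hat z_v$ be a fixed point of the product cell that contains $z_v$, and put $\hat g(\xi)=g(\hat z)$. For $\zeta>0$, the probability $p$ that $|z_v-\hat z_v|>\zeta$ tends to zero as $n\to\infty$. This happens at more than $\zeta N$ nodes with probability at most $2^Np^{\zeta N}$. A ball of radius $C$ has at most $b=\Delta^{C+1}$ nodes. So outside that event, all but $b\zeta N$ nodes satisfy $|g_v(z)-g_v(\hat z)|\le C\zeta\sqrt b$. Choose $\zeta$ small and then $n$ large.

In case (a), let $T_l=\mathrm{Id}+f_l$, $x^{(L)}=\mu$ and $x^{(l-1)}=T_l^{-1}(x^{(l)})$. Let $\hat T_l(y)$ be the $k$-th iterate of $x\mapsto y-f_l(x)$, started at $x^{(l-1)}$. Both $\hat T_l$ and $T_l^{-1}$ are $C$-Lipschitz and send $x^{(l)}$ to $x^{(l-1)}$, and
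\[
\|\hat T_l(y)-T_l^{-1}(y)\|\le C(1-1/C)^k\|y-x^{(l)}\|.
\]
Hence $\tilde g(z)=\hat T_1\circ\cdots\circ\hat T_L(\mu+\sigma z)$ is $kC^2$-local and $C^{C+1}$-Lipschitz, and
\[
\|\tilde g(z)-g(z)\|\le C^{C+2}(1-1/C)^k\|z\|.
\]
There is $K=K(\delta)$ such that $\|z\|^2\le KN$ except with probability $e^{-2N/\delta}$. For large $k$, on this event $\|\tilde g-g\|^2\le(\delta/2)^3N$, so the two maps differ by more than $\delta/2$ at no more than $\delta N/2$ nodes. Now apply the first paragraph to $\tilde g$, with $\delta/2$ in place of $\delta$.
\end{proof}

\subsection{Proofs in Section \ref{sec:barrier}}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The graph with its ports is a uniform perfect matching of $V\times[\Delta]$, conditioned on simplicity. That event has probability bounded away from zero, so we may ignore the conditioning. Generate the matching by ordering the $M=\Delta N$ points uniformly and pairing consecutive ones. In this paragraph, bounds hold up to factors polynomial in $N$.

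Fix a type $\pi$ with first marginal $\pi_1$, the law of $(W_o,i)$. At most $e^{N\HH(W)}$ colorings are compatible with $\pi_1$. For each of them, the sequence of labels $(W_v,i)$ in the random order is uniform over at least $e^{M\HH(\pi_1)}$ sequences. The coloring has type $\pi$ exactly when the empirical law of the $M/2$ consecutive pairs has symmetrization $\pi$. Symmetrizing does not decrease entropy, so at most $e^{M\HH(\pi)/2}$ sequences qualify. Since $\II(W)=2\HH(\pi_1)-\HH(\pi)$, the expected number of colorings of type $\pi$ is at most $e^{N\B}$.

There are polynomially many types, so Markov's inequality gives the first claim. A type that is realized has at least one coloring, which gives the second. For the third, describe first the type and then the coloring within its type.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
Part (i) holds because $\II(W)\ge\II(U)$ by data processing.

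For (ii), let $\omega=(U_o,i)$ and $\tilde\omega=(U_o,i,y_i(o))$, and let primes denote the same variables at the other end of the edge. The variable $\tilde\omega$ is a function of $(W_o,i)$. The pairs $(\omega,\omega')$ and $(\tilde\omega,\tilde\omega')$ determine each other. Therefore
\[
\II(W)\ge\II(\tilde\omega;\tilde\omega')=2\HH(\tilde\omega)-\HH(\omega,\omega')=\II(U)+\frac2\Delta\sum_j\HH(y_j|U).
\]
Combine this with $\HH(W)=\HH(U)+\HH(y_1,\dots,y_\Delta|U)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
We build a chain of colorings from $Z$ to $(Z,\xi^{[r]})$. Take the port sequences of length at most $r$ in order of length, starting with the empty one. For each sequence, go through the classes of the coloring obtained so far, one at a time. On the current class, append the value of $\xi$ at the end of the walk with that port sequence.

Every coloring $U$ in this chain satisfies
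\begin{equation}\label{eq:chain}
\B(U)+\HH(\xi|U)\le\B(Z)+\HH(\xi|Z).
\end{equation}
Indeed, while the empty sequence is processed, $U$ refines $Z$ and is refined by $(Z,\xi)$. Then $\HH(U|Z)+\HH(\xi|U)=\HH(\xi|Z)$, and Lemma \ref{lem:refine}(i) gives \eqref{eq:chain}. Afterwards $\HH(\xi|U)=0$. For a sequence starting with port $j$, the value appended at $v$ is already part of $U_{v^j}$, because all shorter sequences have been processed. Whether it is appended is decided by $U_v$. By Lemma \ref{lem:refine}(ii), such a step does not increase $\B$.

Each step subdivides one class, which has at most $N/\Delta$ nodes, and so changes $m_s$ by at most $1/\Delta$. At the start $m_s<a$, and at the end $m_s\ge a$ by (B2). Thus some $U$ in the chain has $a\le m_s(U)\le a+1/\Delta$. Take $W$ from (B3) and set $Z'=(W,\xi)$. Then
\[
\B(Z')\le\B(W)+\HH(\xi|W)\le\B(U)-c(s)+\HH(\xi|U)\le\B(Z)+\HH(\xi)-c(s).
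\]
The bound on the number of colors holds because $(Z,\xi^{[r]})$ refines $U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deficit}]
Let $Z^0$ be the common refinement of $Z$ and a partition of $V$ into $2\Delta$ nearly equal parts. Its classes have at most $N/\Delta$ nodes, and $\B(Z^0)\le\log(2\Delta q)$.

Fix $k$, and draw independent copies $(s^j,\xi^j)$ of the pair for $j\in[k]$. We define colorings $Z^j$ in turn. Call step $j$ good if $s^j\in\T$, $m_{s^j}(Z^{j-1})<a$, and $(Z,(\xi^j)^{[r]})$ predicts $s^j$. At a good step, let $Z^j$ be the refinement of $(Z^{j-1},\xi^j)$ given by Lemma \ref{lem:cross}. Otherwise let $Z^j=(Z^{j-1},\xi^j)$. In both cases
\[
\B(Z^j)\le\B(Z^{j-1})+\HH(\xi^j)-c(s^j)\one\{\text{step $j$ is good}\}.
\]
All $Z^j$ take values in a set whose size does not depend on $N$. Since $Z^{j-1}$ is independent of $s^j$, property (B1) shows that the last product has expectation at least $\bar c-\delta-o(1)$.

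We keep $\xi^1,\dots,\xi^k$ as explicit coordinates of $Z^k$. Lemma \ref{lem:count} then gives
\[
k\,\Ent(\xi)\le\Ent(Z^k)\le N\Big(\log(2\Delta q)+k\big(\EE\,\HH(\xi)-\bar c+\delta\big)\Big)+o(N).
\]
Divide by $kN$, and let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Fix $C$ and $0<\delta<1/(2\Delta)$. Let $Q$ be a model of complexity at most $C$, with $q$, $R$ and $\hat g$ as in Lemma \ref{lem:finite}. Put $D=\KL(P\|Q)$. Since $\bar c\le1$, we may assume $D\le N$. Define a law on the seeds by
\[
\nu(dz)=\frac{dP}{dQ}(g(z))\,\gamma(dz).
\]
Under $\nu$, the output $x=g(z)$ has law $P$, and $\KL(\nu\|\gamma)=D$. By data processing, every event $A$ satisfies
\begin{equation}\label{eq:event}
\nu(A)\log\frac1{\gamma(A)}\le D+\log2 .
\end{equation}
So the exceptional event of Lemma \ref{lem:finite} has $\nu$-probability at most $2\delta$. The $|x_v^1|$ are independent half-normal variables, so with probability $1-o(1)$ at most $\delta N$ of them are at most $\delta$. Hence, with probability at least $1-3\delta$, we have $s_v(x)=\one\{\hat g_v^1(\xi)>0\}$ at all but $2\delta N\le N/\Delta$ nodes.

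This indicator is a Boolean function of $\xi_v^{[R]}$. Let $Z_v$ be its truth table. The number of possible tables depends only on $R$ and $\Delta$, and $(Z,\xi^{[R]})$ predicts $s(x)$ with probability at least $1-3\delta$. Proposition \ref{prop:deficit} gives
\[
\Ent_\nu(\xi)/N\le\log q-\bar c+3\delta+o(1).
\]
Under $\gamma$, the vector $\xi$ is uniform on $[q]^V$, so $D\ge N\log q-\Ent_\nu(\xi)$. Thus $D/N\ge\bar c-3\delta-o(1)$, uniformly in $Q$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Proofs in Section \ref{sec:fields}}\label{app:fields}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
We use $\B(W)\ge-o(1)$ for colorings with at most three colors. If an event about $(W_o,W_{o'})$ has probability $x$, and has probability $y$ under the product of the marginals, then $\II(W)\ge\kl(x,y)$.

(i) For an independent set of density $u$, this gives $u\log(e/u)\ge\Delta u^2/2-o(1)$. That is false for $u\ge2\ell/\Delta$, where $\log(e/u)\le\ell-1$.

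(ii) Passing to a subset, we may assume that $S$ has density $d\in[\ell/\Delta,(\ell+1)/\Delta]$. Let $u$ be the density of the nodes outside $S$ with no neighbor in $S$. No edge joins these two sets, so
\[
d\log(e/d)+u\log(e/u)\ge\Delta\, d\,u-o(1).
\]
Hence $u\log(\Delta u/e)\le\ell(\ell+1)/\Delta+o(1)$, which forces $u\le\Lambda$. Also $d\le\Lambda$.

(iii) Suppose $\EE[\rho_o\rho_{o'}]=(1-\zeta)t^2$ with $\zeta>0$. Select each node $v$ independently with probability $\ell\rho_v$, and put $u=\ell t$. By Chebyshev's inequality, some outcome has density $u+o(1)$ and contains a fraction $(1-\zeta)u^2+o(1)$ of the edges. Therefore $u\log(e/u)\ge\Delta\zeta^2u^2/4-o(1)$. Since $\Delta u\ge\ell^{3/2}$ and $\log(e/u)\le\ell$, we get $\zeta^2\le4\ell^{-1/2}+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hc} and Theorem \ref{thm:hc}(i)]
Lemma \ref{lem:hcent} gives $P_0(\T)\to1$. For an independent set $S$ and a given coloring, write
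\[
S_1=\{v\in S:p_v\ge1/\ell\},\qquad S_2=S\setminus S_1 .
\]
Then $m_s=|S_1|/N$.

\smallskip
{\it Proof of (B1).} Fix $Z$ with $q$ colors, and count the independent sets with $m_s(Z)\ge\ell/\Delta$. The set $\{p_v\ge1/\ell\}$ is a union of classes, so there are at most $2^q$ choices for it. It has at most $\ell|S|\le2N\Lambda$ nodes and contains $S_1$. Given $S_1$, the set $S_2$ lies in a known set of at most $2N\Lambda$ nodes, by Lemma \ref{lem:sparse}(ii). Each of $S_1$ and $S_2$ has at most $2N\Lambda/\ell$ nodes. The count is therefore at most
\[
2^q(e\ell)^{4N\Lambda/\ell}=2^q\exp(o_\Delta(1)\Lambda N).
\]
By Lemma \ref{lem:hcent}, outside a set of vanishing probability all atoms of $P_0$ are at most $e^{-Nh_*/2}$. This proves (B1) for large $\Delta$.

\smallskip
{\it Proof of (B2).} If $U$ predicts $s$, then $|S_2|/N\le\EE\min(p_o,1-p_o)\le1/\Delta$. So $m_s(U)\ge(\beta\ell-2)/\Delta\ge a$.

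\smallskip
{\it Proof of (B3).} Now $\ell/\Delta\le|S_1|/N\le(\ell+1)/\Delta$, and $t=|S_2|/N$ satisfies
\[
\frac{\sqrt\ell}\Delta\le\frac{(\beta-1)\ell-2}{\Delta}\le t\le\frac{2\ell}\Delta .
\]
Let $U^+=(U,\one_{S_1})$. Since $\HH(U^+|U)=\EE[h(p_o)\one\{p_o\ge1/\ell\}]\le m_s(U)\log(e\ell)$, Lemma \ref{lem:refine}(i) gives
\begin{equation}\label{eq:Uplus}
\B(U^+)\le\B(U)+o_\Delta(1)\Lambda .
\end{equation}
Define the following functions of $U_o^+$:
\[
\rho_o=\Pr[o\in S_2\,|\,U_o^+]=p_o\one\{p_o<1/\ell\},\qquad
\pi_j=\Pr[o^j\in S_1\,|\,U^+_o],\qquad b=\prod_{j}(1-\pi_j).
\]
Then $\EE\rho_o=t$. Put $\bar b=\EE b$.

\smallskip
{\it Case 1: $\bar b\ge\ell\Lambda$.} Let $W$ append to $U^+$ the indicators $y_j(v)=\one\{v^j\in S_1\}$. All of them vanish with probability at most $2\Lambda\le\bar b/2$, by Lemma \ref{lem:sparse}(ii). If they were conditionally independent given $U_o^+$, this probability would be $\bar b$. Lemma \ref{lem:refine}(ii) and data processing give
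\[
\B(W)\le\B(U^+)-\bar b/8\le\B(U^+)-\ell\Lambda/8 .
\]
With \eqref{eq:Uplus}, this is more than we need.

\smallskip
{\it Case 2: $\bar b<\ell\Lambda$.} Let $W=(U^+,\one_{S_2})$. Write
\[
\omega=(U_o^+,i),\qquad \tau=\one\{o\in S_2\},\qquad y=\one\{o'\in S_1\},\qquad \tilde\rho=\Pr[\tau=1\,|\,\omega,y],
\]
and use primes for the same variables with the ends of the edge exchanged. By exchangeability,
\begin{align}
\II(W)-\II(U^+)&=2\HH(\tau|\omega)-\HH(\tau,\tau'|\omega,\omega')\nonumber\\
&=2\,\II(\tau;y|\omega)+\big[\HH(\tau|\omega,y)+\HH(\tau'|\omega',y')-\HH(\tau,\tau'|\omega,\omega')\big].\label{eq:split}
\end{align}
Because $S$ is independent, $\tau=1$ forces $y=0$. Keeping only the contribution of $\tau=1$ to the first term, we get
\[
\II(\tau;y|\omega)\ge\EE\Big[\rho_o\log\frac1{1-\pi_i}\Big]=\frac1\Delta\,\EE\Big[\rho_o\log\frac1b\Big].
\]
The variables $y$ and $y'$ are functions of $(\omega,\omega')$. So the bracket in \eqref{eq:split} is the mean divergence of the law of $(\tau,\tau')$ given $(\omega,\omega')$ from the product of Bernoulli laws with means $\tilde\rho$ and $\tilde\rho'$. Since $\tau\tau'=0$, it is at least $\EE[\tilde\rho\tilde\rho']$. If $\rho_o\rho_{o'}>0$, then neither end of the edge is in $S_1$, so $\tilde\rho=\rho_o/(1-\pi_i)\ge\rho_o$ and likewise $\tilde\rho'\ge\rho_{o'}$. The bracket is therefore at least $\EE[\rho_o\rho_{o'}]$.

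Finally, $\HH(W|U^+)\le\EE[\rho_o\log(e/\rho_o)]$. Combining these bounds, and then using Jensen's inequality and Lemma \ref{lem:sparse}(iii), we obtain
\[
\B(W)-\B(U^+)\le\EE\Big[\rho_o\log\frac{eb}{\rho_o}\Big]-\frac\Delta2\,\EE[\rho_o\rho_{o'}]
\le t\log\frac{e\bar b}t-(1-3\ell^{-1/4})\frac{\Delta t^2}2 .
\]
As $\bar b/t\le\ell^3$, the first term is at most $o_\Delta(1)\Lambda$. The subtracted term is at least $(\frac12(\beta-1)^2-o_\Delta(1))\Lambda$. With \eqref{eq:Uplus}, this proves (B3). Theorem \ref{thm:hc}(i) now follows from Theorem \ref{thm:barrier}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flow} and Theorem \ref{thm:hc}(ii)]
{\it Residual form.} For $\vartheta\in[0,1]$, let $F_\vartheta$ be the map \eqref{eq:flow} with $w_v$ replaced by $(1-\vartheta)/2+\vartheta w_v$. Then $F_0=\mathrm{Id}$ and $F_1=F$. Each $\Psi(\cdot,w)$ is an increasing diffeomorphism of $\R$, and $w_v$ depends on $x_u^1$ only if $t_u<t_v-\eta$. So $F_\vartheta$ can be inverted in order of arrival time. Chains of dependence have length at most $1/\eta$, and the inverse is local with a radius depending only on $\eta$.

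For $y\ge\eta$ we have $1-\Phi(\Psi)=2w(1-\Phi(y))$, and for $y\le-\eta$ we have $\Phi(\Psi)=2(1-w)\Phi(y)$. By the asymptotics of the Gaussian tail, $\nabla\Psi\to(1,0)$ as $|y|\to\infty$, uniformly in $w\in[\eta,\frac12]$. Hence $\nabla\Psi$ is bounded and uniformly continuous, and $\partial_y\Psi$ is bounded below.

It follows that $\vartheta\mapsto DF_\vartheta(x)$ is bounded and continuous in operator norm, uniformly in $x$ and $G$. Moreover $DF_\vartheta$ is an invertible diagonal matrix times the identity plus a nilpotent matrix of index at most $1/\eta+3$, so its inverse is uniformly bounded. For large $L$, each block $F_{l/L}\circ F_{(l-1)/L}^{-1}$ is therefore the identity plus a local, weight-sharing, $\frac12$-Lipschitz map.

\smallskip
{\it Loss.} The Jacobian of $F$ is triangular in a suitable order. So the density of $Q$ is
\[
\prod_v2k_v\,\varphi(x_v^1)\varphi(x_v^2),\qquad k_v=w_v\kappa(x_v^1)+(1-w_v)\kappa(-x_v^1)\ge\eta,
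\]
and $\KL(P\|Q)=\sum_v\EE\log(1/k_v)-\Ent(s)$.

Call $v$ exceptional if $|x_u^1|\le\eta$ for $u=v$ or a neighbor $u$, or if $|t_u-t_v|\le3\eta$ for a neighbor $u$. This has probability $O(\Delta\eta)$, and contributes $O(\Delta\eta\log(1/\eta))=o_\Delta(1)\Lambda$ per node. For any other node, $\log(1/k_v)$ is as follows.

$\bullet$ If $v$ is occupied, then $n_v=0$ and it equals $\log(1/w(t_v))$.

$\bullet$ If $v$ is empty and has no earlier occupied neighbor, it is at most $2w(t_v)$.

$\bullet$ Otherwise it is at most $2\eta$.

\noindent
The arrival times are i.i.d.\ uniform and independent of $s$. By Theorem \ref{thm:bst}, the second case has limiting probability at most $e^{-\alpha\Delta t}$ given $t_v=t$, and so contributes at most $2\alpha$. Also $1/w(t)\le2+\Delta^{1-\beta t}$. Thus
\[
\frac1N\sum_v\EE\log\frac1{k_v}\le\alpha\ell\int_0^1(1-\beta t)_+\,dt+o_\Delta(1)\Lambda
=\Big(\beta-\tfrac12\beta^2+\tfrac12(\beta-1)_+^2+o_\Delta(1)\Big)\Lambda .
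\]
Subtract $\Ent(s)/N$, using Lemma \ref{lem:hcent}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:parity}]
Let $\mathcal Z$ be the mean of $\prod_v(1+\theta\chi_v)$ over uniform $s$. Every product of signs has mean $0$ or $1$, so $\mathcal Z\ge1$ and $P_0(s)\le(\frac{1+\theta}2)^N$. For a coloring $Z$ with $q$ colors, at most $(N+1)^qe^{2\epsilon N}$ configurations have $\HH(s|Z)\le2\epsilon$. This gives (B1). If $U$ predicts $s$, then $\HH(s|U)\le h(1/\Delta)\le2\epsilon$, which gives (B2).

For (B3) we have $\epsilon\le\HH(s|U)\le2\epsilon$, and we may assume $c(s)>0$. Let $U^+=(U,s)$, $\omega=(U_o,i)$ and $\omega'=(U_{o'},i')$. Then
\[
\II(U^+)-\II(U)\ge\HH(s_{o'}|\omega')-\HH(s_{o'}|s_o,\omega,\omega')=:\iota .
\]
If $\iota\ge2/\Delta$, then $\B(U^+)\le\B(U)+2\epsilon-1$, and $W=U^+$ suffices. So assume $\iota<2/\Delta$.

Let $M_0$, $M_1$ and $M$ be the conditional means of $2s_{o'}-1$ given $\omega'$, given $(s_o,\omega,\omega')$, and given $(U_o^+,i)$, respectively. Pinsker's inequality gives $\EE|M_1-M_0|\le2/\sqrt\Delta$. The variable $M_0$ depends only on $o'$. Write $1-|M_0|=u_{o'}$, and let $\bar u$ be the mean of $u$. By concavity, $\epsilon\le\HH(s|U)\le h(\bar u/2)$, so $\bar u$ is bounded below in terms of $\epsilon$. Friedman's theorem gives $\EE|\Delta^{-1}\sum_ju_{o^j}-\bar u|\le3/\sqrt\Delta$. By Jensen's inequality,
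\[
Y:=\frac1\Delta\sum_j\big(1-|M(U_o^+,j)|\big)\ \ge\ \EE\big[u_{o'}-|M_1-M_0|\ \big|\ U_o^+\big],
\]
and hence $\EE(\bar u-Y)_+\le5/\sqrt\Delta$.

Let $W$ append to $U^+$ the values of $s$ at the $\Delta$ neighbors. If these were conditionally independent given $U_o^+$, the mean of $\chi_o$ would be $\bar b=\EE\prod_jM(U_o^+,j)$. For large $\Delta$,
\[
|\bar b|\le\EE e^{-\Delta Y}\le e^{-\Delta\bar u/2}+\frac{10}{\bar u\sqrt\Delta}\le\epsilon .
\]
The true mean of $\chi_o$ is $\hat\theta$. Lemma \ref{lem:refine} and data processing give
\[
\B(W)\le\B(U)+2\epsilon-\kl\Big(\frac{1+\hat\theta}2,\frac{1+\bar b}2\Big)\le\B(U)+3\epsilon-J(\hat\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
Take $\epsilon\le\varepsilon/4$ as in Proposition \ref{prop:parity}, and let $\bar\theta=\EE\,\hat\theta(s)$. Theorem \ref{thm:barrier} and the convexity of $J$ give $\mathcal E_C(P)\ge J(\bar\theta)-\varepsilon$. With $\EE_0$ denoting the mean over uniform $s$, expanding the product shows that
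\[
\EE_{P_0}\chi_v-\theta=\frac{1-\theta^2}{\mathcal Z}\,\EE_0\Big[\chi_v\prod_{u\ne v}(1+\theta\chi_u)\Big]\ge0 .
\]
So $J(\bar\theta)\ge J(\theta)$. Also, since $\mathcal Z\ge1$,
\[
\frac1N\KL(P\|\gamma)\le\frac{1+\bar\theta}2\log(1+\theta)+\frac{1-\bar\theta}2\log(1-\theta)\le J(\bar\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Take the seeds to be uniform on $[0,1]$. On a ball that is a tree, the rule can be approximated with arbitrarily small error probability $p$ by a rule that sees only the cell indices $\xi\in[q]^V$ of a partition into equal cells. Any set of $N/(2\Delta)$ nodes contains $\zeta N$ nodes with disjoint balls, where $\zeta>0$ depends only on $\Delta$ and the radius $r$. So that many errors occur with probability at most $2^Np^{\zeta N}\le e^{-N}$. Only $o(N)$ balls are not trees. It thus suffices to bound the size of the set $A$ of those $\xi$ for which $\xi^{[r]}$ predicts some $s\in\T$.

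Fix $\xi\in A$ and such an $s$. By the law of large numbers and Lemma \ref{lem:sparse}(i), at least half of the colorings $Z\in[2\Delta]^V$ have all classes of size at most $N/\Delta$ and $p_v<1/\ell$ everywhere. For these $m_s(Z)=0$. By Lemma \ref{lem:cross}, each such pair $(Z,\xi)$ extends to a coloring with boundedly many colors and $\B\le\log(2\Delta q)-c$, where $c$ is as in Proposition \ref{prop:hc}. Lemma \ref{lem:count} gives $|A|\le q^Ne^{-cN+o(N)}$.

For the converse, $z\mapsto s(F^{-1}(z))$ is a local algorithm, with $F$ as in \eqref{eq:flow}. Since $P_0(\T)\to1$, inequality \eqref{eq:event} shows that it succeeds with probability at least $\exp(-\KL(P\|Q)-o(N))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rokhlin}]
By Petersen's theorem, a regular graph of even degree splits into $2$-factors. Orienting them turns our graphs into Schreier graphs of the free group. They have few short cycles, so they form a sofic approximation.

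By Theorem \ref{thm:bst}, the empirical measure of $s\sim P_0$, which is invariant under the group, has mean converging to $\mathfrak m_\alpha$. As $\mathfrak m_\alpha$ is ergodic, the empirical measure converges to it in probability. By Lemma \ref{lem:hcent}, the sofic entropy is at least $h_*$. Conversely, as the statistics of a configuration approach $\mathfrak m_\alpha$, its Bethe entropy is in the limit at most $h(\alpha)-\Delta\alpha^2/2$. By Lemma \ref{lem:count}, this bounds the sofic entropy from above. Both bounds equal $(\beta-\frac12\beta^2+o_\Delta(1))\Lambda$.

Let $\mathcal P$ be a generating partition with finite entropy $h_{\mathcal P}$, and let $\zeta>0$ be small. For some $r$, the translates of a finite coarsening of $\mathcal P$ over the ball of radius $r$ determine the spin at the root with error probability at most $\zeta$. Approximate this coarsening by a partition that depends on finitely many spins. This gives a finite-valued local function $\xi$ of $s$, with entropy at most $h_{\mathcal P}+\zeta$, from which the spin is decoded with error probability at most $2\zeta$.

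Evaluate $\xi$ on $G$ with $s\sim P_0$, and let $Z_v$ record the generator labels on the ball of radius $r$ around $v$. By Theorem \ref{thm:bst} and concavity, $\EE\,\HH(\xi)\le h_{\mathcal P}+2\zeta$, and the expected fraction of decoding errors is at most $3\zeta$. So $(Z,\xi^{[r]})$ predicts $s$ with probability at least $1-3\zeta\Delta$. Fano's inequality gives $\Ent(\xi)\ge\Ent(s)-Nh(3\zeta)$. Propositions \ref{prop:deficit} and \ref{prop:hc} now yield
\[
h_*-h(3\zeta)\le h_{\mathcal P}+2\zeta-c+3\zeta\Delta .
\]
Letting $\zeta\to0$ gives $h_{\mathcal P}\ge h_*+c=(\frac12-o_\Delta(1))\Lambda$.
\end{proof}

\end{document}
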